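# A Short Proof that Attention-Seeking Neurons Follow BackMAN

Claude

*Autonomous unpublished manuscript*

## Abstract

Soltani Moakhar et al. (2023) studied a game in which every hidden neuron tries to enlarge its outgoing weights. Their main theorem states that, as the permitted step size tends to zero, a neuron's best response approaches a normalized form of error-backpropagation called BackMAN. We prove this theorem by computing a single gradient, at the best response itself. The proof does not expand the utility or estimate error terms, and one argument covers hidden and output layers of both multilayer perceptrons and convolutional networks. It also shows that the two responses have exactly equal length for small steps, and it does not require the activations to be piecewise linear.

## 1. Introduction

Error-backpropagation trains all the weights of a network against one loss. The multi-agent view of learning asks whether similar updates can arise when each neuron pursues a goal of its own.

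Soltani Moakhar et al. (2023), cited below as [SM], give a positive answer. Each hidden neuron may move its incoming weights by at most $\alpha$, and its utility is the norm of its outgoing weights. As $\alpha\to0^+$, its best response agrees with the BackMAN update in direction and in length. This is Theorem 3.2 of [SM] for multilayer perceptrons (MLPs) and Theorem 3.3 for convolutional networks (CNNs). Theorems 3.4 and A.8 assert it for all agents together.

The original proof is long. It expands the squared utility, removes the terms that do not depend on the response, and sorts the rest into orders $\alpha^2$, $\alpha^3$ and $\alpha^4$. It then passes to the maximizer of the leading term. This is done once for MLPs, with two lemmas, and again for CNNs, with four more. The output layer has a separate Taylor argument.

We avoid the expansion. A maximizer over a ball points along the gradient at that maximizer, whenever this gradient is nonzero. For a hidden neuron, this gradient is *the BackMAN formula with the updated outgoing weights in place of the current ones*. The two sets of weights have the same limit, so the theorem follows by continuity.

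Our contribution has two parts. First, we give a short, self-contained proof of all four statements of [SM]. Second, the proof gives an exact formula for the best response, which extends the result to later layers that best-respond instead of running BackMAN.

## 2. Related Work

**BackMAN**: The game, the algorithm and the theorem are due to [SM], whose proof is the only one we know. From it we retain the squaring of the utility and two observations: the signals scale with $\alpha$, and they change little in one iteration (Lemmas A.2 and A.3 there). Both are justified below where they arise.

**Outgoing weights as an objective**: Lewis and Harris (2014) relate the worth of a neuron to its outgoing connections. Chung (2020) rewards stochastic units for the growth of their outgoing weight norm and proves that the resulting rule approximately follows the reward gradient in expectation. Chung (2023) and Chung and Du (2026) develop this method further. Their rule uses the linear part of the change in squared norm as a reward for REINFORCE. In contrast, the theorem considered here concerns exact best responses under a step constraint.

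**Training as a game**: Balduzzi (2016) and Schuurmans and Zinkevich (2016) connect network training to equilibria of other games, whose payoffs are derived from the training loss. We do not use their results.

**Optimization over a ball**: Our only tool is the classical first-order optimality condition on a ball; see Carmon et al. (2020, Lemma 4) for a convex version. We include its derivation. What is new is its use in place of the expansions of [SM].

## 3. Method

Section 3.1 describes the game, and Section 3.2 describes BackMAN, in a notation common to MLPs and CNNs. Section 3.3 states the results and discusses their assumptions. The proofs are in Appendix A.

### 3.1. Setting

**Notation**: An *agent* is a neuron of an MLP or a filter of a CNN. We treat all arrays as Euclidean vectors, write $\top$ for the adjoint, and put $\operatorname{normalize}(y)=y/\|y\|$. The network has $L$ layers and is evaluated on a fixed dataset $a^{[0]}$.

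Agent $i$ of layer $l$ has incoming weights $w^{[l]}_i=(w^{[l]}_{i,j})_j$ and, if $l<L$, outgoing weights $w^{[l+1]}_{:i}=(w^{[l+1]}_{k,i})_k$. Its pre-activation and output on the whole dataset are

$$
z^{[l]}_i=\sum_j a^{[l-1]}_j * w^{[l]}_{i,j}=:A^{[l]}w^{[l]}_i,\qquad a^{[l]}_i=f^{[l]}(z^{[l]}_i).\tag{1}
$$

The bilinear operation $*$ is multiplication by a scalar in an MLP and convolution with a kernel in a CNN. Thus $A^{[l]}$ is a linear map determined by the outputs of layer $l-1$. We write $M^{[l]}_i$ for the diagonal matrix of slopes $(f^{[l]})'(z^{[l]}_i)$.

**Setup**: At each iteration, all agents simultaneously add a *response* to their incoming weights. A response is *admissible* if its norm is at most $\alpha$. A hidden agent has utility $\|w^{[l+1]}_{:i}\|$, and an output agent has utility $-\ell$, where $\ell$ is the loss.

**Assumptions**: Agents are greedy, so a response is chosen to maximize the first utility it can affect. For a response at iteration $\tau-1$, this is the utility at $\tau$ for an output agent and at $\tau+1$ for a hidden agent.

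Each activation is continuous, and is continuously differentiable away from isolated breakpoints. Piecewise linear activations are a special case. The loss, with any output activation absorbed into it, is continuously differentiable in $z^{[L]}$ near the point considered.

### 3.2. BackMAN Algorithm

BackMAN assigns each agent a signal $g^{[l]}_i=\alpha h^{[l]}_i$ of the same shape as $z^{[l]}_i$. The signals of layer $l+1$ define a linear map $H^{[l+1]}$ through

$$
\langle H^{[l+1]}y,\,v\rangle=\sum_k\langle h^{[l+1]}_k,\;y*v_k\rangle\qquad\text{for all }y,v.\tag{2}
$$

In an MLP, $H^{[l+1]}$ is just the matrix whose rows are the $h^{[l+1]}_k$. The signals are computed from the last layer backward:

$$
r^{[L]}_i=-\frac{\partial\ell}{\partial z^{[L]}_i},\qquad
r^{[l]}_i=M^{[l]}_i\,H^{[l+1]\top}w^{[l+1]}_{:i}\quad(l<L),\qquad
h^{[l]}_i=\frac{r^{[l]}_i}{\|A^{[l]\top}r^{[l]}_i\|}.\tag{3}
$$

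The BackMAN response is

$$
b^{[l]}_i=\alpha A^{[l]\top}h^{[l]}_i=\alpha\operatorname{normalize}\big(A^{[l]\top}r^{[l]}_i\big).\tag{4}
$$

These are Equations (5)–(9) of [SM], except that our $r$ in a hidden layer is theirs divided by $\alpha$. This factor cancels in $h$, and removing it makes (3) independent of $\alpha$. Appendix A.1 checks the CNN formulas.

By (1) and (4), $\langle (b^{[l+1]}_k)_i,v_k\rangle=\alpha\langle h^{[l+1]}_k,a^{[l]}_i*v_k\rangle$. Summing over $k$ and comparing with (2) shows that layer $l+1$ changes the outgoing weights of agent $i$ by

$$
\Delta w^{[l+1]}_{:i}=\alpha H^{[l+1]}a^{[l]}_i.\tag{5}
$$

### 3.3. Nash Equilibrium

Fix the weights $\bar w=w(\tau-1)$ and an agent $i$ of layer $l$, whose indices we now drop. A bar marks a quantity computed from (1)–(3) at $\bar w$. The agent's BackMAN response at iteration $\tau-1$ is therefore

$$
b=\alpha\operatorname{normalize}(\bar A^\top\bar r).
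$$

Suppose that the agent plays $\beta$ and the others play any admissible responses, for instance those of BackMAN. Its pre-activation at iteration $\tau$ is $z=A(x+\beta)$, where $x=\bar w^{[l]}_i$ and $A=A^{[l]}(\tau)$. If the agent is hidden and the later layers use BackMAN at iteration $\tau$, then by (5) its outgoing weights at iteration $\tau+1$ are

$$
u=v+\alpha Hf(z),\qquad\text{where } v=w^{[l+1]}_{:i}(\tau),\quad H=H^{[l+1]}(\tau).\tag{6}
$$

Neither $A$ nor $v$ depends on $\beta$. A *best response* $b^*$ is thus a maximizer, over $\|\beta\|\le\alpha$, of

$$
\Phi=-\ell\quad\text{(output agent)},\qquad\qquad \Phi=\frac{\|u\|^2}{2\alpha}\quad\text{(hidden agent)}.\tag{7}
$$

**Theorem 1.** *Consider an agent of an MLP or a CNN whose later layers use BackMAN. Assume that:*

1. *at $\bar w$, the vector $A^\top r$ is nonzero for this agent and for every agent in a later layer;*
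2. *at $\bar w$, no pre-activation of these agents is a breakpoint;*
3. *if $l<L$, the signal $g^{[l+1]}(\tau)$ is taken to be independent of $\beta$. That is, it is computed for any one admissible response of the agent and held fixed as $\beta$ varies.*

*Then best responses exist for all small $\alpha$, and every choice of them satisfies*

$$
\lim_{\alpha\to0^+}\operatorname{normalize}(b^*)=\operatorname{normalize}(b),\qquad\qquad \|b^*\|=\|b\|\ \text{ for all small }\alpha.
$$

*In particular, if the assumptions hold for every agent, then so do the conclusions.*

This contains Theorems 3.2 and 3.3 of [SM]. Since [SM] define $b^*$ as the best response when the other agents use BackMAN, the last sentence gives their Theorems 3.4 and A.8.

Assumptions 1 and 2 say that the denominators and slopes used to compute $b$ exist. They are the nondegeneracy and breakpoint hypotheses of [SM], imposed at the weights where $b$ is computed, and they are needed for the conclusion to be meaningful.

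Assumption 3 is the independence hypothesis of [SM], in the form in which their proof uses it. Continuity of the loss gradient is implicit in their Lemma A.3. Appendix A.3 comments on both.

The discussion of Theorem 3.4 in [SM] also suggests a stronger reading, in which the later layers best-respond as well. Knowing that their responses are within $o(\alpha)$ of BackMAN does not by itself settle this, because an agent's own influence on $u$ is only $O(\alpha^2)$. Our proof gives an exact formula instead:

$$
b^*=\alpha A^\top h^*,\qquad\text{where}\quad h^*=\frac{\rho}{\|A^\top\rho\|},\quad \rho=\nabla_z\Phi\big|_{\beta=b^*}.\tag{8}
$$

We call $h^*$ the *signal* of $b^*$. Since (8) has the form of (4), equation (5) remains valid for a best-responding layer, with these signals.

We formalize the stronger reading by defining *rational* responses from the last layer backward. A response is rational if it maximizes (7), where for a hidden agent $H$ is built from the signals of rational responses in the next layer and held fixed. The remaining data ($x$, $v$, $A$ and the other output agents' pre-activations) may be computed from any weights that tend to $\bar w$ as $\alpha\to0^+$. This allows the weights reached after any bounded number of iterations.

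**Theorem 2.** *If Assumptions 1 and 2 hold for every agent, then all rational responses satisfy the conclusions of Theorem 1, and their signals tend to the BackMAN signals $\bar h$.*

## 4. Conclusion

With the next layer's signal held fixed, differentiating the squared outgoing norm performs one step of backpropagation. The step constraint then normalizes the result. These two facts account for the form of BackMAN and prove the best-response theorem for MLPs and CNNs together.

## References

Balduzzi, D. Deep online convex optimization with gated games. arXiv:1604.01952, 2016.

Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y. T., Sidford, A., and Tian, K. Acceleration with a ball optimization oracle. arXiv:2003.08078, 2020.

Chung, S. Learning by competition of self-interested reinforcement learning agents. arXiv:2010.09770, 2020.

Chung, S. Unbiased weight maximization. arXiv:2307.13270, 2023.

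Chung, S. and Du, W. Training deep networks as teams of reinforcement learning agents. arXiv:2612.41475, 2026.

Lewis, S. N. and Harris, K. D. The neural marketplace: I. General formalism and linear theory. bioRxiv 013185, 2014.

Schuurmans, D. and Zinkevich, M. Deep learning games. In *Advances in Neural Information Processing Systems*, 2016.

[SM] Soltani Moakhar, A., Azizmalayeri, M., Mirzaei, H., Manzuri, M. T., and Rohban, M. H. Seeking next layer neurons' attention for error-backpropagation-like training in a multi-agent network framework. arXiv:2310.09952, 2023.

## Appendix A. Theoretical Details

### A.1. Notation for CNNs

For a feature map $y$ and a kernel $\kappa$ of length $K$, the convolution of [SM] gives

$$
\langle h,\,y*\kappa\rangle=\sum_{s,p,e}h_{s,p}\,y_{s,p-e+K}\,\kappa_e ,
$$

where $s$ indexes samples and $p$ indexes positions. The coefficient of $\kappa_e$ is $\sum_{s,p}h_{s,p}y_{s,p-e+K}$, which is their operator $\psi$. The coefficient of $y_{s,q}$ is $\sum_e h_{s,q+e-K}\kappa_e$, with out-of-range entries zero, which is their $\mathrm{ConvT}$.

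Hence $A^\top r=\psi(r,a^{[l-1]})$ and $H^\top v=\mathrm{ConvT}(h^{[l+1]},v)$, so (3)–(4) is their CNN algorithm. Slopes and loss derivatives are taken at the pre-activations, as in their MLP formulas. For images, read $p$, $q$ and $e$ as multi-indices.

### A.2. Nash Equilibrium

**Proof of Theorem 1.** For small $\alpha$, the objective $\Phi$ is continuous on the compact ball $\|\beta\|\le\alpha$, so it has a maximizer. Choose any maximizer $b^*$ for each $\alpha$, and evaluate $z$, $M$ and $u$ at $\beta=b^*$.

As $\alpha\to0^+$, we have $w(\tau)\to\bar w$, whichever admissible responses are played. Formulas (1)–(3) do not involve $\alpha$. For this agent and the later layers, they are compositions of maps that are continuous at $\bar w$, because no denominator vanishes there and no slope is taken at a breakpoint. Hence $A\to\bar A$ and $z\to\bar z$. For a hidden agent we also have $M\to\bar M$, $H\to\bar H$ and, by (6), $u\to\bar v$.

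For small $\alpha$, the chain rule gives the gradient $\rho=\nabla_z\Phi$ as

$$
\rho=-\frac{\partial\ell}{\partial z}\quad\text{(output agent)},\qquad\qquad \rho=MH^\top u\quad\text{(hidden agent)}.
$$

Comparing with (3), we see that $\rho\to\bar r$ in both cases. The gradient with respect to $\beta$ is $A^\top\rho$. It tends to $\bar A^\top\bar r\ne0$, so it is nonzero for small $\alpha$.

Moving from $b^*$ toward any admissible $\beta$ cannot increase $\Phi$, so $\langle A^\top\rho,\beta-b^*\rangle\le0$. Thus $b^*$ maximizes the linear function $\langle A^\top\rho,\cdot\rangle$ on the ball, and Cauchy–Schwarz forces

$$
b^*=\alpha\operatorname{normalize}(A^\top\rho).
$$

This is (8). It gives $\|b^*\|=\alpha=\|b\|$ and $\operatorname{normalize}(b^*)\to\operatorname{normalize}(\bar A^\top\bar r)=\operatorname{normalize}(b)$. ∎

**Proof of Theorem 2.** The preceding proof used only that the data in (7) are independent of $\beta$ and tend to their values at $\bar w$. It also shows that $h^*\to\bar r/\|\bar A^\top\bar r\|=\bar h$. This proves the claim for layer $L$.

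If the claim holds for layer $l+1$, then $H\to\bar H$, since (2) is linear in the signals. The same proof then applies to layer $l$, and downward induction completes the argument. ∎

### A.3. Remarks on the Assumptions

These remarks are not used in the proofs above.

**Independence means holding the signal fixed.** Suppose that the activations are piecewise linear and that the signal recomputed by BackMAN at iteration $\tau$ were literally the same for every $\beta$. Each response in layer $l+1$ has norm $\alpha$, so by (5) the sum $\sum_j\|Ha^{[l]}_j\|^2$ equals the number of agents in that layer. Only the term $j=i$ can depend on $\beta$, so it too is constant.

For small $\alpha$, the vector $Ha^{[l]}_i$ is affine in $\beta$, with linear part $HMA$. An affine map of constant norm on a ball is constant, so $HMA=0$. Then $A^\top r=(HMA)^\top v=0$, which contradicts Assumption 1 for small $\alpha$. The literal reading is therefore vacuous for hidden agents. Assumption 3 includes that reading and is not vacuous, since it can be imposed whenever Assumptions 1 and 2 hold.

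**Assumption 3 cannot be dropped.** Take one input equal to $1$, one hidden neuron and one output neuron. Let both weights be $1$, let the activations be the identity, and put $\ell=\frac12(z^{[2]}-2)^2$. For small $\alpha$, the output neuron's BackMAN response at iteration $\tau$ is $+\alpha$ for every $\beta$. A hidden neuron that anticipates the recomputed signal is therefore indifferent among all its responses, including $-b$.

**Output agents need only a differentiable loss.** The output-layer argument of [SM] uses differentiability alone, and their two limits remain valid in that generality. With piecewise linear activations, $z^{[L]}-\bar z^{[L]}=O(\alpha)$. Comparing the loss at $b^*$ and at $b$ then gives $\langle\bar A^\top\bar r,\,b-b^*\rangle\le o(\alpha)$. Since $\|b^*\|\le\|b\|=\alpha$, we obtain $\|b^*-b\|^2\le2\langle b,\,b-b^*\rangle\le o(\alpha^2)$, which gives both limits.
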